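# Tight Trade-offs for Sublinear-Time MAP Inference in Customized Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A customized determinantal point process (DPP) re-weights the $D$ features of a fixed catalog of $N$ items separately for each user. Han and Gillenwater (2020) proposed preprocessing the catalog so that a high-probability set of $K$ items can be found in time sublinear in $N$. Their guarantee assumes a near-exact inner product search structure, which is not believed to exist in the worst case. We determine the quality that sublinear-time retrieval can guarantee. For $0<\alpha\le 1/2$, let $\rho=(1-2\alpha)/(1-\alpha)$. For arbitrary real features and feature weights, and for $K$ small relative to $D$, we obtain approximation ratio about $D^{\alpha K}$ with query time about $N^{\rho}D^{O(1)}$ and space about $N^{1+\rho}D^{O(K^4)}$. This extends to a trade-off that reaches near-linear space. We prove that the exponents of $N$ are optimal along the whole trade-off, among all schemes that retrieve candidates using an index of sublinear size. We also show that general customization matrices are much harder than feature weights: for small $K$, such schemes cannot beat ratio $D^{(1-o(1))K}$ in truly sublinear time.

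## 1 Introduction

Determinantal point processes (DPPs) score a set of items by the volume that their feature vectors span, which rewards both relevance and diversity (Kulesza and Taskar, 2012). They are used in large recommender systems (Chen et al., 2018; Wilhelm et al., 2018), where the main task is *maximum a posteriori* (MAP) inference: finding the $K$ items with the highest score.

Take a music service with $N$ tracks, each described by $D$ features. Every listener weights the features differently, so every listener has a different DPP, and scanning the catalog on each visit is too slow. Han and Gillenwater (2020) observed that each step of greedy MAP inference is a maximum inner product search (MIPS) over data that all users share. They built a fast heuristic on this observation, and proved a guarantee conditional on a $(1-\varepsilon)$-approximate MIPS structure.

That condition is a serious one. Under the strong exponential time hypothesis (SETH), truly sublinear MIPS with polynomial preprocessing cannot achieve even the ratio $(D/\log N)^{o(1)}$ (Chen, 2018). This applies already to $K=1$ with 0/1 features and weights. The basic question was therefore left open: how good a set can be guaranteed for every user, given a sublinear query time and a space budget?

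We answer this question. Say that a set has *loss* $\kappa$ if its probability is $\kappa^{-K}$ times the maximum, and let $\rho=(1-2\alpha)/(1-\alpha)$.

- **Algorithm (Theorems 1 and 2).** For every $\theta\in[0,1]$ and $K\le D^{\varepsilon/96}$, loss $D^{\alpha+\varepsilon}$ is achievable with
$$\text{space } N^{1+\theta\rho+\varepsilon}D^{O(K^4)}\quad\text{and query time } N^{1-\theta(1-\rho)+\varepsilon}D^{O(1)}.$$
Nothing is assumed about the features or weights, and the exponents of $N$ do not depend on $K$. For example, loss about $D^{1/3}$ takes time about $\sqrt N$.
- **Optimality (Theorem 3).** No scheme that retrieves candidates through an index of $N^{1-\Omega(1)}$ bits has better exponents. No polynomial amount of space brings its query time below $N^{\rho-o(1)}$.
- **General matrices (Theorem 4).** If users may apply arbitrary linear maps to the features, such schemes have loss $\Omega(D/(K+\log N))$ in truly sublinear time. Loss $O(D/K)$ is achievable in time independent of $N$.

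The upper and lower bounds meet when $K^4\log D=o(\log N)$ and $\log N=D^{o(1)}$. For fixed $K$, this is the whole range $(\log N)^{\omega(1)}\le D\le N^{o(1)}$.

**Related work.** Gillenwater et al. (2019) gave sublinear-time *sampling* for customized DPPs. For MAP inference, spectral spanners (Indyk et al., 2020) and volumetric spanners (Bhaskara et al., 2023) remain valid under re-weighting, but give loss about $D$ for small $K$.

The case $K=1$ is MIPS on nonnegative vectors. In the range above, the offline algorithm of Chen (2018) has ratio $D^\alpha$ on 0/1 vectors at about $N^{1-0.31\alpha/(1+0.155\alpha)}$ time per query. Ours is online and takes about $N^{1-\alpha/(1-\alpha)}$. For 0/1 vectors with prescribed sizes and thresholds, Christiani and Pagh (2017) and Ahle and Knudsen (2020) give hashing structures and lower bounds for data-independent hashing. Our filter is a weighted, data-dependent relative of those structures and of wedge sampling (Cohen and Lewis, 1999). Andoni et al. (2026) study furthest neighbors under the fixed Hamming metric. None of these works treats distances to subspaces under weights chosen at query time, which is what $K>1$ requires.

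We use the volume sampling identity of Deshpande et al. (2006), and a version-space argument in the spirit of Littlestone (1988) and Roth and Roughgarden (2010). Our lower bounds follow the hypercontractive method of Panigrahy et al. (2010), Andoni et al. (2017) and Ahle and Knudsen (2020).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $Z_{S:}$ for the rows of $Z$ indexed by $S$. Items are identified with their feature vectors, with repetitions allowed. Time and space are measured on a real RAM.

### 2.1 Customized DPPs and MAP inference

Let $B=[b_1,\dots,b_N]\in\mathbb R^{D\times N}$. A customization matrix $W\in\mathbb R^{D\times D}$ defines the kernel $\widehat L=B^\top W^\top WB$, and $Y\subseteq[N]$ has probability proportional to $\det(\widehat L_Y)$. Let
$$\mathrm{OPT}=\max_{|Y|=K}\det(\widehat L_Y).$$
We assume $\mathrm{OPT}>0$, since otherwise every set is optimal. The loss of a $K$-set $Y$ is $(\mathrm{OPT}/\det\widehat L_Y)^{1/K}$. Unless stated otherwise, $W=\mathrm{diag}(w)$.

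### 2.2 Shortlists

The greedy algorithm repeatedly adds the item for which $Wb_i$ is furthest from the span of the vectors already chosen. We will retrieve one list of candidates that serves all of its steps. The following notion is the directional height coreset of Indyk et al. (2019).

**Definition 1.** A set $C\subseteq[N]$ is a *$\kappa$-shortlist* for $W$ if every subspace $F$ of dimension less than $K$ satisfies
$$\max_{i\in[N]}\mathrm{dist}(Wb_i,F)^2\le\kappa\max_{i\in C}\mathrm{dist}(Wb_i,F)^2 .$$

**Proposition 1.** *The greedy algorithm, run on a $\kappa$-shortlist, has loss at most $K\kappa$.*

The argument goes back to Khachiyan (1995). This and all later proofs are in the supplement.

### 2.3 Spanners

Given $n$ vectors in $\mathbb R^d$, each of the following subsets can be found in time $n\,d^{O(1)}$.

- A *barycentric spanner* is a basis of their span in which every given vector has coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008).
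- A *volumetric spanner* has at most $3d$ members, and expresses every given vector with coefficients of Euclidean norm at most 1 (Bhaskara et al., 2023, Theorem 3.6).

Let $X$ be a volumetric spanner of the items. By the triangle inequality, $X$ is a $3D$-shortlist for every $W$.

## 3 Algorithm

Fix $\alpha\in(0,1/2]$, $\theta\in[0,1]$ and $\varepsilon\in(0,1]$, and set
$$c=D^\alpha,\qquad \Delta=D^{1-\alpha},\qquad \beta=\varepsilon/32,\qquad g=D^\beta .$$
Note that $\Delta^\rho=\Delta/c$. Throughout this section, $K\le g^{1/3}$ and $D$ exceeds a constant depending on $\varepsilon$. Hidden constants may also depend on $\varepsilon$.

For $K=1$ the score $\sum_jw_j^2b_j^2$ is a sum of nonnegative terms, so a high-scoring item can be found through its large coordinates. For $K>1$ the score is the residual of a weighted regression. The regression depends on $w$, so its residuals are unknown during preprocessing. Our search tree lets the query supply just enough information about $w$ to approximate them.

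### 3.1 Filtering nonnegative vectors

Let $P$ be a set of $n\ge D$ items, each with a nonnegative *profile* $y(b)=(y_0(b),\dots,y_D(b))$. A multiset $A$ of items from $P$ *represents* $y$ if, for all $j$ and $t$, the fractions of $A$ and of $P$ with $y_j\ge t$ differ by at most $D^{-2}$. Given such an $A$, we build a filter as follows.

Put $s=\lceil n/\Delta\rceil$. For each $j\in[D]$, sort $P$ by decreasing $y_j$. The first $s$ items form the *head* of $j$. For $i\ge0$ with $2^is<n$, the items with ranks in $(2^is,2^{i+1}s]$ form *block* $(j,i)$, and $q_{j,i}$ is their largest value of $y_j$.

Draw independent uniform variables $\xi_{j,i}\in[0,1]$. A block is *stored* if $2^i\le\Delta/c$ and $\xi_{j,i}\le1/c$. The *overflow* $E$ consists of the items that lie in more than $g^3c$ heads, or that have $y_j(b)>\max_Ay_j$ for some $j\ge0$.

A query consists of $v\in\mathbb R_+^D$ and $\tau>0$. It *opens* a stored block if $\xi_{j,i}\le v_jq_{j,i}/(c\tau)$. We write $\langle v,y\rangle=\sum_{j\ge1}v_jy_j$, so coordinate 0 affects only the overflow.

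**Proposition 2.** *We have $|E|\le3n/g^3$. In expectation, there are at most $2\Delta\log_2D$ stored blocks, of total size at most $4n\Delta/c$. If $\langle v,y(b)\rangle\le\tau$ for all $b\in A$, then:*

1. *in expectation, at most $4\Delta/c$ blocks are opened, of total size at most $8n/c$;*
2. *each $b\in P\setminus E$ with $\langle v,y(b)\rangle\ge2g^3c\tau$ lies in an opened block with probability at least $1/2$.*

One filtering step thus multiplies the number of active lists by about $\Delta/c$ and divides the number of candidates by about $c$. After $\log_\Delta N$ steps, both quantities are about $N^\rho$.

### 3.2 Anchors and sketches

Let the columns of $Z\in\mathbb R^{D\times K}$ be linearly independent items, called *anchors*. For a query with $\mathrm{rank}(WZ)=K$, let $\mathrm{vol}(Z)=\det(Z^\top W^\top WZ)^{1/2}$. Let $h$ be the smallest distance from a column of $WZ$ to the span of the others. An item *improves* $Z$ if exchanging it for some anchor multiplies $\mathrm{vol}(Z)$ by more than $g$.

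A *skeleton* is a $K$-set $S\subseteq[D]$ with $Z_{S:}$ invertible. It defines the interpolant $x_S(b)=Z(Z_{S:})^{-1}b_S$. Let $\ell$ be the least odd integer with $\ell\ge14/\beta$. A *sketch* is a tuple of skeletons $\sigma=(J,S_1,\dots,S_\ell)$. The set $\Omega(Z)$ of sketches has size at most $D^{K(\ell+1)}$.

Define $x_\sigma(b)=Z\gamma_\sigma(b)$ to be the unique vector in the span of the anchors with
$$x_\sigma(b)_j=\mathrm{median}\{x_{S_1}(b)_j,\dots,x_{S_\ell}(b)_j\}\qquad(j\in J).$$
The sketch gives each item the profile
$$y^\sigma_0(b)=\|\gamma_\sigma(b)\|_\infty,\qquad y^\sigma_j(b)=(b-x_\sigma(b))_j^2\quad(j\in[D]).$$
This profile does not depend on $W$. We call $\sigma$ *usable* on $A$ if
$$\|\gamma_\sigma(b)\|_\infty\le4g^3\quad\text{and}\quad\|W(b-x_\sigma(b))\|\le4g^3h\qquad\text{for all }b\in A.\tag{1}$$

Branching over all sketches at every level would take space $N^{\Omega(K)}$. Instead, each node offers only a few sketches. If none is usable, the query names a *test* that eliminates most of the remaining ones.

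For a sketch $\sigma^*$ with first skeleton $J^*$, and for $j\in J^*$, put
$$d_j(\sigma,\sigma^*)=\max_{b\in A}|x_\sigma(b)_j-x_{\sigma^*}(b)_j|.$$
A test is a set of the form $\{\sigma:d_j(\sigma,\sigma^*)\le t_j\text{ for all }j\in J^*\}$, where each $t_j$ is a value taken by $d_j(\cdot,\sigma^*)$. There are at most $|\Omega(Z)|^{K+1}=D^{O(K^2)}$ tests. They do not depend on $W$, and we store the possible values of each $t_j$ in sorted order.

**Proposition 3.** *There is a distribution $\pi$ on $\Omega(Z)$, depending only on $W$ and $Z$, with the following property. For every multiset $A$ of $D^5$ items, none of which improves $Z$, there is a test $G$ with $\pi(G)\ge1-1/D$ whose members are all usable on $A$. The query can identify $G$ in expected time $D^{O(1)}$.*

Because $\pi$ does not depend on $A$, tests named at different depths of the tree are consistent with each other. This is what makes their number independent of $N$.

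### 3.3 The search tree

A node has an item set $P$, anchors $Z$, a nonempty set $R\subseteq\Omega(Z)$ of remaining sketches, a budget $\Lambda$ and a counter $k$. Let
$$m=\big\lceil(K/\beta+1)(K(\ell+1)/\beta+1)\big\rceil=O(K^2).$$

**Algorithm 1: Tree construction,** $\mathrm{Build}(P,Z,R,\Lambda,k)$.

1. If $|P|<D$ or $\Lambda\le1$, make a leaf holding $Z$ and $P$, and return.
2. Choose a multiset $A$ of $D^5$ items of $P$ that represents $y^\sigma$ for every $\sigma\in\Omega(Z)$.
3. Choose $H\subseteq R$ with $|H|\le g^2$ that meets every test $G$ with $|R\cap G|\ge|R|/g$.
4. *(Filter children.)* For each $\sigma\in H$, build the filter for $y^\sigma$ with fresh randomness. Call $\mathrm{Build}(E,Z,R,\Lambda/g^3,k)$ on its overflow, and $\mathrm{Build}(P',Z,R,\Lambda/\Delta,k)$ on each stored block $P'$.
5. *(Swap children.)* If $k<m$, call $\mathrm{Build}(P,Z',\Omega(Z'),\Lambda,k+1)$ for each rank-$K$ matrix $Z'$ obtained by exchanging one anchor for an item of $A$.
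6. *(Test children.)* If $k<m$, call $\mathrm{Build}(P,Z,R\cap G,\Lambda,k+1)$ for each test $G$ with $0<|R\cap G|<|R|/g$.

**Algorithm 2: Tree search.** At a node, do the following.

1. Add the anchors to $C$. At a leaf, also add $P$ and return.
2. If an item of $A$ improves $Z$, search the corresponding swap child and return.
3. If some $\sigma\in H$ is usable on $A$, take the first such $\sigma$. Search its overflow child and the blocks opened by $v_j=w_j^2$ and $\tau=(4g^3h)^2$, and return.
4. Otherwise, find the test $G$ of Proposition 3 and search its child.

Preprocessing calls $\mathrm{Build}([N],Z,\Omega(Z),N^{\theta(1-\varepsilon/2)},0)$ for every linearly independent $K$-subset $Z$ of $X$. It makes $\lceil4N^{\varepsilon/16}\ln N\rceil$ independent copies of each tree. Only leaves keep their item sets.

A query first runs greedy on $X$ to obtain $Z$. It then searches all copies of the tree for $Z$, and finally runs greedy on the resulting list $C$.

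### 3.4 Approximation guarantee

**Theorem 1.** *For every $B$ and every diagonal $W$, with probability at least $1-1/N$ the list $C$ is a $g^{10}c$-shortlist. In that case the output $Y$ satisfies*
$$\det(\widehat L_Y)\ge D^{-(\alpha+\varepsilon)K}\,\mathrm{OPT}.$$

Unlike the guarantee of Han and Gillenwater (2020), this needs neither a MIPS oracle nor a condition on singular values.

### 3.5 Runtime

**Theorem 2.** *The expected preprocessing time and space are at most $N^{1+\theta\rho+\varepsilon}D^{O(K^4)}$. The expected query time is at most $N^{1-\theta(1-\rho)+\varepsilon}D^{O(1)}$. Apart from $B$ and the item lists at the leaves, the structure occupies at most $N^{1-\varepsilon/8}D^{O(K^4)}$ words in expectation.*

Taking $\theta$ small, and $\varepsilon$ smaller still, shows that for fixed $K$ any loss $D^{\Omega(1)}$ is achievable with near-linear space and truly sublinear time. By the SETH bound in Section 1, loss $D^{o(1)}$ is out of reach in the range stated there.

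## 4 Lower bounds

We now consider all structures that use a compact index to decide which stored items to look at.

**Definition 2.** An *$(I,M,T)$-retrieval scheme* turns $B$ into an index of $I$ bits and a table of $M$ cells, each naming an item. A query reads $W$ and the entire index, and then picks at most $T$ cells. Both stages have unlimited computation and share an unlimited random string. The scheme has loss $\kappa$ if, for each allowed $B$ and $W$, with probability at least $2/3$ the retrieved items include a $K$-set of loss at most $\kappa$.

The index and table may depend on the data in any way. Examples include hash tables with fixed-size buckets and cluster trees with large leaves. The model does not cover algorithms that choose further cells after inspecting retrieved items.

### 4.1 Feature weights

**Theorem 3.** *Fix $\alpha\in(0,1/2)$, $\delta>0$ and $\mu,\nu\ge0$. Let $N\to\infty$ with $D=N^{o(1)}$ and $K\log N=D^{o(1)}$. Suppose that $(N^{1-\delta},N^\mu,N^\nu)$-retrieval schemes have loss $D^\alpha$ for all 0/1 matrices $B$ and all diagonal 0/1 matrices $W$. Then*
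$$\nu\ge\rho\qquad\text{and}\qquad(1-\rho)\mu+\rho\nu\ge1 .$$

Our structure is itself a retrieval scheme. Its table holds the leaf lists and anchors, the variables $\xi$ come from the shared string, and the remaining node data form the index. On 0/1 inputs, each word of the index needs $(D\log N)^{O(1)}$ bits. Markov's inequality turns the expected sizes into fixed limits.

When $K^4\log D=o(\log N)$, Theorems 1 and 2 therefore approach the points $(\mu,\nu)=(1+\theta\rho,\,1-\theta(1-\rho))$. These points satisfy the second inequality with equality, and they cover every $\nu\in[\rho,1]$. Hence the entire trade-off is optimal in this model.

### 4.2 General customization matrices

Han and Gillenwater (2020) also allow non-diagonal $W$, at the cost of a factor at most $D$ in their runtime. For worst-case quality, the difference is much larger.

**Theorem 4.** *Allow arbitrary real matrices $B$ and $W$.*

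1. *The spanner $X$ always contains a $K$-set of loss at most $3eD/K$, and one can be found in time $D^{O(1)}$.*
2. *Fix $\delta\in(0,1)$ and $\mu\ge1$, and let $K=N^{o(1)}$. Every $(N^{1-\delta},N^\mu,N^{1-\delta})$-retrieval scheme has loss $\Omega_{\delta,\mu}(D/(K+\log N))$.*

For $K\ge\log N$, the two bounds agree up to a constant factor. Retrieving $N^{0.99}$ candidates is then no better than using the same $3D$ items for every user.

## 5 Conclusion

We have determined the trade-off among space, query time and quality for retrieval-based MAP inference in customized DPPs with small $K$. Feature weights permit a smooth trade-off, while general customization matrices permit essentially none. The results are asymptotic, and the factor $D^{O(K^4)}$ makes the structure impractical as stated. It remains open whether this factor can be made polynomial in $K$, and whether algorithms outside the retrieval model can achieve better exponents.

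## References

Ahle, T. D. and Knudsen, J. B. T. (2020). Subsets and supermajorities: Optimal hashing-based set similarity search. In *FOCS*.

Andoni, A., Jiang, S., and Zharkov, S. (2026). Approximate orthogonal vectors and diameter via regularity lemma. In *STOC*.

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *arXiv:2310.00175*.

Chen, L. (2018). On the hardness of approximate and exact (bichromatic) maximum inner product. *arXiv:1802.02325*.

Chen, L., Zhang, G., and Zhou, E. (2018). Fast greedy MAP inference for determinantal point process to improve recommendation diversity. In *NeurIPS*.

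Christiani, T. and Pagh, R. (2017). Set similarity search beyond MinHash. In *STOC*.

Cohen, E. and Lewis, D. D. (1999). Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*.

Gillenwater, J., Kulesza, A., Mariet, Z., and Vassilvitskii, S. (2019). A tree-based method for fast repeated sampling of determinantal point processes. In *ICML*.

Han, I. and Gillenwater, J. (2020). MAP inference for customized determinantal point processes via maximum inner product search. In *AISTATS*.

Indyk, P., Mahabadi, S., Oveis Gharan, S., and Rezaei, A. (2019). Composable core-sets for determinant maximization: A simple near-optimal algorithm. *arXiv:1907.03197*.

Indyk, P., Mahabadi, S., Oveis Gharan, S., and Rezaei, A. (2020). Composable core-sets for determinant maximization problems via spectral spanners. In *SODA*.

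Khachiyan, L. (1995). On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*.

Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Panigrahy, R., Talwar, K., and Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. In *FOCS*.

Roth, A. and Roughgarden, T. (2010). Interactive privacy via the median mechanism. In *STOC*.

Wilhelm, M., Ramanathan, A., Bonomo, A., Jain, S., Chi, E. H., and Gillenwater, J. (2018). Practical diversified recommendations on YouTube with determinantal point processes. In *CIKM*.

# Supplement

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

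Let $F_k$ be the span of the first $k$ chosen vectors, and let $e_1,\dots,e_K$ be their Gram–Schmidt basis. Put $r_k=\max_{i\in[N]}\mathrm{dist}(Wb_i,F_{k-1})$. Then $r_1\ge\dots\ge r_K>0$, and the shortlist property gives $\det(\widehat L_Y)\ge\kappa^{-K}\prod_kr_k^2$.

Let $V$ be the linear map that scales $e_k$ by $r_k$ for $k<K$, and scales $F_{K-1}^\perp$ by $r_K$. Since $|\langle Wb_i,e_k\rangle|\le r_k$, every item satisfies $\|V^{-1}Wb_i\|^2\le K$. The map $V$ expands $K$-dimensional volumes by at most $\prod_kr_k$. Hadamard's inequality now gives $\mathrm{OPT}\le K^K\prod_kr_k^2$. ∎

### A.2 Proof of Proposition 2

Since $n\ge\Delta$, we have $s\le2n/\Delta$. The heads have total size at most $2cn$, so at most $2n/g^3$ items lie in more than $g^3c$ of them. For each $j$, at most $n/D^2$ items exceed $\max_Ay_j$. As $(D+1)/D^2\le g^{-3}$, we get $|E|\le3n/g^3$.

Each coordinate has at most $2\log_2D$ blocks with $2^i\le\Delta/c$, of total size at most $2s\Delta/c\le4n/c$. Each is stored with probability $1/c$. Since $D/c=\Delta$, the storage bounds follow.

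At least a $2^i/\Delta$ fraction of $P$ has $y_j\ge q_{j,i}$. The corresponding fraction of $A$ is therefore at least $2^{i-1}/\Delta$. In particular $q_{j,i}\le\max_Ay_j$. Setting $q_{j,i}=0$ beyond the last block, we also get
$$\mathbb E_{b\in A}\,y_j(b)\ge\sum_i(q_{j,i}-q_{j,i+1})\frac{2^{i-1}}{\Delta}\ge\frac1{4\Delta}\sum_i2^iq_{j,i}.$$
The hypothesis on $A$ thus yields
$$v_jq_{j,i}\le v_j\max_Ay_j\le\tau,\qquad\sum_{j,i}2^iv_jq_{j,i}\le4\Delta\tau.\tag{2}$$

By the first inequality, a block with $2^i\le\Delta/c$ is opened with probability exactly $v_jq_{j,i}/(c\tau)$. By the second, the expected number of opened blocks is at most $4\Delta/c$, and their expected total size is at most $4\Delta s/c\le8n/c$.

Finally, let $b\notin E$ have $\langle v,y(b)\rangle\ge2g^3c\tau$. Coordinates where $b$ is in the head contribute at most $g^3c\tau$ to this sum. By (2), coordinates where $b$ is in a block with $2^i>\Delta/c$ contribute at most $4c\tau$. The other blocks containing $b$ therefore have opening probabilities summing to at least $g^3-4\ge1$. These events are independent, so all of them fail with probability at most $1/e$. ∎

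### A.3 Proof of Proposition 3

**Non-improving items.** Let $h_k\ge h$ be the distance from column $k$ of $WZ$ to the span of the others. Projecting onto the orthogonal complement of that span gives $|\gamma_k|h_k\le\|WZ\gamma\|$. Hence
$$\|\gamma\|_\infty\le\|WZ\gamma\|/h\qquad(\gamma\in\mathbb R^K).\tag{3}$$
Write $Wb=WZ\lambda(b)+e(b)$ with $e(b)$ orthogonal to the columns of $WZ$. Exchanging anchor $k$ for $b$ multiplies the volume by $(\lambda_k(b)^2+\|e(b)\|^2/h_k^2)^{1/2}$. So every $b\in A$ satisfies
$$\|\lambda(b)\|_\infty\le g,\qquad\|e(b)\|\le gh.\tag{4}$$

**A random skeleton.** Draw $S$ with probability $p(S)=\det((WZ)_{S:})^2/\mathrm{vol}(Z)^2$. This is a projection DPP on $[D]$, supported on skeletons, and it can be sampled in polynomial time (Kulesza and Taskar, 2012). Because $W$ is diagonal, for $p(S)>0$ and $j\notin S$ the Schur complement formula gives
$$\det([WZ,Wb]_{S\cup\{j\}:})^2=\det((WZ)_{S:})^2\,w_j^2\,(b-x_S(b))_j^2 .$$
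Sum over $S$ and $j$. Each $(K+1)$-set occurs at most $K+1$ times, so the Cauchy–Binet formula gives
$$\mathbb E\|W(b-x_S(b))\|^2\le(K+1)\|e(b)\|^2 .$$
By Pythagoras, $\mathbb E\|W(x_S(b)-Z\lambda(b))\|^2\le K\|e(b)\|^2$. Put $r=g^2h$. For $b\in A$, Markov's inequality and (4) give
$$\Pr\big[\|W(x_S(b)-Z\lambda(b))\|>r\big]\le K/g^2\le1/g.\tag{5}$$

**Measuring with $K$ coordinates.** Take a matrix whose columns are an orthonormal basis of the range of $WZ$, and let $u_j\in\mathbb R^K$ be its rows. Let $J$ index a barycentric spanner of the unit vectors $\hat u_j=u_j/\|u_j\|$, over the $j$ with $u_j\ne0$. Then $J$ is a skeleton, and $w_j\ne0$ on $J$. For $x$ in the span of the anchors, define
$$\|x\|_*=\max_{j\in J}|x_j|/a_j,\qquad a_j=\|u_j\|/|w_j|.$$
If $z$ is the coordinate vector of $Wx$ in the orthonormal basis, then $\|x\|_*=\max_{j\in J}|\langle\hat u_j,z\rangle|\le\|z\|$. Conversely, since $\sum_j\|u_j\|^2=K$,
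$$\|z\|^2=\sum_j\|u_j\|^2\langle\hat u_j,z\rangle^2\le K(2K\|x\|_*)^2 .$$
As $2K^{3/2}\le g$, we obtain
$$\|x\|_*\le\|Wx\|\le g\|x\|_*.\tag{6}$$

**The distribution.** Let $\pi$ be the law of $(J,S_1,\dots,S_\ell)$, with the $S_i$ drawn independently from $p$. Call a sketch *$t$-accurate* if $\|x_\sigma(b)-Z\lambda(b)\|_*\le t$ for all $b\in A$.

If more than half of the vectors $x_{S_i}(b)$ are within $r$ of $Z\lambda(b)$ in $\|\cdot\|_*$, then so is their coordinatewise median on $J$. By (5) and (6), a sketch drawn from $\pi$ fails to be $r$-accurate with probability at most
$$D^5\,2^\ell g^{-\ell/2}\le2^\ell D^{-2}\le1/D .$$

**The test.** The query draws from $\pi$ until it finds an $r$-accurate sketch $\sigma^*$. Using binary search, it rounds each $2ra_j$ down to a value $t_j$ of $d_j(\cdot,\sigma^*)$. Such a value exists because $d_j(\sigma^*,\sigma^*)=0$. This identifies the test
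$$G=\{\sigma:\|x_\sigma(b)-x_{\sigma^*}(b)\|_*\le2r\text{ for all }b\in A\}.$$
It contains every $r$-accurate sketch, so $\pi(G)\ge1-1/D$.

Every $\sigma\in G$ is $3r$-accurate. By (6), $\|W(x_\sigma(b)-Z\lambda(b))\|\le3g^3h$ for $b\in A$. Then (3) and (4) give $\|\gamma_\sigma(b)\|_\infty\le g+3g^3$ and $\|W(b-x_\sigma(b))\|\le(g+3g^3)h$. This proves (1). ∎

### A.4 Proof of Theorem 1

**The construction is possible.** Draw $A$ uniformly with replacement. By the Dvoretzky–Kiefer–Wolfowitz inequality, the requirement for a given $\sigma$ and $j$ fails with probability at most $2e^{-2D}$. There are only $e^{o(D)}$ such pairs. We check all of them and redraw if necessary.

For $H$, repeatedly choose the sketch that meets the most outstanding tests. Each choice meets at least a $1/g$ fraction of them, so $|H|\le1+g\cdot O(K^2\log D)\le g^2$.

**The search finds the children it needs.** Follow any path taken by Algorithm 2. By Proposition 1, the initial anchors have loss at most $3DK\le D^2$, so their volume is at least $D^{-K}$ times the maximum. Each swap multiplies the volume by more than $g$. Hence the path has at most $K/\beta$ swaps.

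Between swaps, $Z$ and $\pi$ are fixed. In step 4 no member of $H$ is usable, so $H$ misses $G$, and therefore $|R\cap G|<|R|/g$. After $i$ tests with the same anchors,
$$|R|\le D^{K(\ell+1)}g^{-i},\qquad\pi(R)\ge1-i/D .$$
While $R$ is nonempty, the first bound forces $i\le K(\ell+1)/\beta<D-1$. The second bound then shows that the next intersection is also nonempty. By induction, $R$ never becomes empty. The path has fewer than $m$ swaps and tests in total, so every required child exists.

**Each item is retrieved or approximated.** Say that $b$ is *covered* if $b\in C$, or if some visited anchors $Z$ and some $\gamma$ satisfy
$$\|\gamma\|_\infty\le4g^3,\qquad\|W(b-Z\gamma)\|^2\le32g^9c\,h^2.\tag{7}$$
Suppose that the search reaches a node with $b\in P$. At a leaf, $b$ is covered. A swap or test passes $b$ to the next node. At a filtering step there are three cases.

- If $b\in E$, it passes to the overflow child, which is searched.
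- If $b\notin E$ and $\langle v,y^\sigma(b)\rangle<2g^3c\tau$, then (7) holds with $\gamma=\gamma_\sigma(b)$. Here we use $y_0^\sigma(b)\le\max_Ay_0^\sigma\le4g^3$.
- Otherwise, Proposition 2 places $b$ in a searched child with probability at least $1/2$. The proposition applies because of (1), and because this filter's randomness is independent of all earlier choices.

Each filtering step divides $\Lambda$ by at least $g^3$, so a path has at most $1+\log N/\log g^3$ such steps. One tree therefore covers $b$ with probability at least $\frac12N^{-1/\log_2g^3}\ge\frac12N^{-\varepsilon/16}$. All copies fail with probability at most $N^{-2}$. So with probability at least $1-1/N$, every item is covered.

**Covering gives a shortlist.** Let $\dim F<K$ and $d=\max_{i\in C}\mathrm{dist}(Wb_i,F)$. Take visited anchors $Z=[z_1,\dots,z_K]$, which all belong to $C$. There is a unit vector $u=WZ\gamma'$ orthogonal to $F$. By (3),
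$$1=\sum_k\gamma'_k\langle u,Wz_k\rangle\le Kd/h,$$
so $h\le Kd$. An item satisfying (7) thus has
$$\mathrm{dist}(Wb,F)^2\le\Big(4g^3Kd+\sqrt{32g^9c}\,Kd\Big)^2\le128g^9K^2c\,d^2\le g^{10}c\,d^2 .$$
By Proposition 1, the loss is at most $Kg^{10}c\le D^{\alpha+\varepsilon}$. ∎

### A.5 Proof of Theorem 2

Put $\eta=\varepsilon/4$. We give each node four weights. For each weight, the table bounds the expected total weight of a node's filter children, divided by the node's own weight. The bounds follow from Proposition 2, $|H|\le g^2$ and $\Delta^\rho=\Delta/c$.

| Weight | Children counted | Bound on the ratio |
|---|---|---|
| $f_1=\Lambda^{1+\eta}$ | built | $2g^2\Delta^{-\eta}\log_2D+1/g$ |
| $f_2=\lvert P\rvert\Lambda^{\rho+\eta}$ | built | $4g^2\Delta^{-\eta}+3/g$ |
| $f_3=\Lambda^{\rho+\eta}$ | searched | $4\Delta^{-\eta}+g^{-3\eta}$ |
| $f_4=\lvert P\rvert\Lambda^{\rho-1+\eta}$ | searched | $8\Delta^{-\eta}+3g^{-3\eta}$ |

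Since $\Delta^\eta\ge D^{\eta/2}=g^4$, all four ratios are at most $1/2$ for large $D$. Every node has $\Lambda\ge1/D$. Hence $f_1,f_3\ge D^{-2}$ and $f_2\ge|P|D^{-2}$. At a leaf, either $|P|<D$, or $\Lambda\le1$ and then $|P|\le Df_4$.

**Preprocessing.** A node has at most $\Gamma=D^{O(K^2)}$ swap and test children, each with the same weights as the node. Discount every weight by $(4\Gamma)^{-k}$. For $i=1,2$, the expected discounted weight of all children is then at most $3/4$ of their parent's. Therefore
$$\mathbb E\sum_{\text{built nodes}}f_i\le4(4\Gamma)^mf_i(\text{root})=D^{O(K^4)}f_i(\text{root}).$$
At the root, $f_1\le N^{1-\varepsilon/4}$ and $f_2\le N^{1+\theta\rho+\varepsilon/4}$. A node takes expected time $(1+|P|\log N)D^{O(K^2)}$ to build, and occupies $D^{O(K^2)}$ words besides a leaf list. There are $O((3D)^KN^{\varepsilon/8})$ trees. This gives the preprocessing bound and both space bounds.

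**Queries.** The search follows at most $m$ consecutive swaps and tests, and does not branch while doing so. For $i=3,4$, it follows that
$$\mathbb E\sum_{\text{searched nodes}}f_i\le2(m+1)f_i(\text{root}).$$
Since $\theta\rho\le1-\theta(1-\rho)$, both root weights are at most $N^{1-\theta(1-\rho)+3\varepsilon/4}$. Each searched node costs expected time $D^{O(1)}$. Each item in a searched leaf adds $D^{O(1)}$ to the final greedy run. Multiplying by the $O(N^{\varepsilon/8})$ copies completes the proof. ∎

## B Proofs for Section 4

Auxiliary notation in this section is independent of Section 3. Norms $\|f\|_r$ of functions are taken with respect to the distribution of their argument.

### B.1 Planted items are hard to retrieve

**Lemma 1.** *Let $a,a'\in(0,1)$, and let $(b,q)$ be a random pair such that*
$$\mathbb E[f(b)f'(q)]\le\|f\|_{1/a}\|f'\|_{1/a'}\quad\text{for all }f,f'\ge0.\tag{8}$$
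*Draw the items independently from the law of $b$, and draw $i_1,\dots,i_K$ independently and uniformly from $[N]$. Independently draw each $q_k$ from the conditional law of $q$ given $b=b_{i_k}$. Let $W$ be any function of $q_1,\dots,q_K$. Then an $(I,M,T)$-retrieval scheme retrieves some $i_k$ with probability at most*
$$K\Big(N^{-a}M^{1-a'}T^{a'}+K/N+K\sqrt{I/N}\Big).$$

*Proof.* Fix the shared string. By a union bound, it suffices to treat one planted item, say $i_1$. Each value $\iota$ of the index determines a map from $W$ to cells. Let $\Phi_\iota(B)$ be the probability, given $B$, that this map retrieves $i_1$, maximized over all tables. The scheme retrieves $i_1$ with probability at most $\mathbb E\max_\iota\Phi_\iota(B)$.

Changing one item changes the law of $(i_1,W)$ by at most $K/N$ in total variation. It therefore changes $\Phi_\iota$ by at most $K/N$. By McDiarmid's inequality, $\Phi_\iota$ is subgaussian with variance proxy $K^2/(4N)$. There are $2^I$ values of $\iota$, so
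$$\mathbb E\max_\iota\Phi_\iota\le\max_\iota\mathbb E\Phi_\iota+K\sqrt{I/N}.$$

Fix $\iota$, and condition on $i_k$ and $q_k$ for $k\ge2$. We let the table depend on these as well, which can only increase the maximum. Let $\mathcal A_t$ be the set of values of $q_1$ for which cell $t$ is picked, and let $\phi_t=\Pr[q\in\mathcal A_t]$. Then $\sum_t\phi_t\le T$.

By (8) and duality, the function $F_t(b)=\Pr[q\in\mathcal A_t\mid b]$ has $\|F_t\|_{1/(1-a)}\le\phi_t^{a'}$. The items outside $\{i_2,\dots,i_K\}$ still have their original law. Taking maxima over those items,
$$\mathbb E\max_iF_t(b_i)\le\big(N\,\mathbb EF_t^{1/(1-a)}\big)^{1-a}\le N^{1-a}\phi_t^{a'}.$$
The event $i_1\in\{i_2,\dots,i_K\}$ has probability at most $K/N$, and each cell names one item. Hence
$$\mathbb E\Phi_\iota\le\frac KN+\frac1N\sum_{t=1}^MN^{1-a}\phi_t^{a'}\le\frac KN+N^{-a}M^{1-a'}T^{a'},$$
where the last step uses concavity. ∎

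### B.2 Proof of Theorem 3

Fix $\alpha'\in(\alpha,1/2)$ and $0<\zeta<\rho'<(1-2\alpha')/(1-\alpha')$. Put $p=D^{\alpha'-1}$ and $u=D^{-\alpha'}$. Let $x,y\in\{0,1\}^D$ have independent coordinate pairs with $x_j\le y_j$, $\mathbb Ex_j=p$ and $\mathbb Ey_j=u$.

**Lemma 2.** *For large $D$, all $f,f'\ge0$ satisfy $\mathbb E[f(x)f'(y)]\le\|f\|_{1/\rho'}\|f'\|_{1/(1-\zeta)}$.*

*Proof.* It suffices to prove this for one coordinate. The general case follows by induction: apply the inequality to all coordinates but the last, and then apply it to the resulting norms as functions of the last coordinate.

Put $r=1/(1-\rho')$ and $s=1/(1-\zeta)$. Then $1<s<r<(1-\alpha')/\alpha'$, so $pu^{-r}\to0$ and $p/u\to0$. By Hölder's inequality, it suffices to show that $F(x)=\mathbb E[f'(y)\mid x]$ has $\|F\|_r\le\|f'\|_s$.

Normalize $\mathbb Ef'=1$ and write $f'(1)=1+z$, where $-1\le z\le1/u$. Then $F(1)=1+z$ and $F(0)=1-z'$, where $z'=pz/(1-p)$ satisfies $|z'|\le1$. For $t>1$, let $\psi_t(z)=(1+z)^t-1-tz\ge0$. This function is $\Theta(z^2)$ on $[-1,1]$ and $\Theta(z^t)$ on $[1,\infty)$. We have
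$$\|F\|_r^r\le1+p\psi_r(z)+\psi_r(-z'),\qquad\|f'\|_s^r\ge\|f'\|_s^s\ge1+u\psi_s(z).$$

For $|z|\le1$, the first excess over 1 is $O(pz^2)$ and the second is $\Omega(uz^2)$. For $1\le z\le1/u$, they are $O(pz^r)$ and $\Omega(uz^s)$, and their ratio is $O(pu^{s-r-1})=O(pu^{-r})$. In both cases the first excess is at most the second for large $D$. ∎

We use the planted instance of Lemma 1 twice: once with $(b,q)=(x,y)$, and once with $(b,q)=(y,x)$. In both cases, $w$ is the coordinatewise maximum of $q_1,\dots,q_K$.

The indices $i_k$ are distinct with probability $1-o(1)$, and we condition on this. For $i\ne i_k$, the product $\langle b_i,q_k\rangle$ is binomial with mean $Dpu=1$. For $i=i_k$, it is binomial with mean $Dp=D^{\alpha'}$. Put $\lambda=6+3\log_2N$. By Chernoff bounds, with probability $1-o(1)$,
$$\langle b_i,q_k\rangle\le\lambda\quad(i\ne i_k),\qquad\langle b_{i_k},q_k\rangle\ge D^{\alpha'}/2\qquad\text{for all }k.$$

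On this event, every unplanted item has $\|Wb_i\|^2\le K\lambda$. A set of $K$ unplanted items thus has determinant at most $(K\lambda)^K$. The Gram matrix of the weighted planted items has diagonal entries at least $D^{\alpha'}/2$ and off-diagonal entries at most $K\lambda$. Since $K^2\lambda=D^{o(1)}$, Gershgorin's theorem gives $\mathrm{OPT}\ge(D^{\alpha'}/4)^K$.

Sets without a planted item therefore have loss at least $D^{\alpha'}/(4K\lambda)>D^\alpha$. So the scheme retrieves a planted item with probability at least $2/3-o(1)$. Since $K=N^{o(1)}$, Lemma 1 forces
$$(1-a')\mu+a'\nu\ge a.$$
By Lemma 2, this holds for $(a,a')=(\rho',1-\zeta)$ and for $(a,a')=(1-\zeta,\rho')$. Letting $\zeta\to0$, $\alpha'\to\alpha$ and $\rho'\to\rho$ gives the two inequalities. ∎

### B.3 Proof of Theorem 4

**Part 1.** Write the items of an optimal set as $B_{:X}V$, where the columns of $V$ have norm at most 1. Expand their weighted exterior product over the $K$-subsets $S$ of $X$. The triangle and Cauchy–Schwarz inequalities give
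$$\mathrm{OPT}\le\Big(\sum_S\det(V_{S:})^2\Big)\Big(\sum_S\det\widehat L_S\Big).$$
The first factor equals $\det(V^\top V)$, which is at most 1. Hence the average of $\det\widehat L_S$ is at least $\mathrm{OPT}/\binom{3D}K\ge(3eD/K)^{-K}\mathrm{OPT}$.

This average can be computed from the characteristic polynomial of $\widehat L_X$. While more than $K$ items remain, some item can be deleted without decreasing the average. Repeated deletion finds the required set.

**Part 2.** Put $\vartheta=\delta/(2\mu)$ and $\lambda=K+\ln N$. Loss is always at least 1, so we may assume $D\ge C_0\lambda/\vartheta^2$ for a large absolute constant $C_0$.

Let $b$ and $q$ be standard Gaussian vectors with coordinatewise correlation $\vartheta$. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that (8) holds with $a=a'=1/(1+\vartheta)$. In the instance of Lemma 1, let $Q$ have rows $q_1,\dots,q_K$, and let $W$ be $Q$ padded with zero rows. Since
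$$N^{-a}M^{1-a'}T^{a'}=(M^\vartheta T/N)^{1/(1+\vartheta)}\le N^{-\delta/4},$$
the scheme retrieves a planted item with probability $o(1)$.

Given that the indices $i_k$ are distinct, $Q$ is a standard Gaussian matrix. The planted items are the columns of $\vartheta Q^\top+\sqrt{1-\vartheta^2}\,G$, where $G$ and the unplanted items are standard Gaussian and independent of $Q$. By standard Gaussian tail bounds, the following hold with probability $1-o(1)$:

- all singular values of $Q$ lie in $[\sqrt D/2,2\sqrt D]$;
- the operator norm of $QG$ is $O(\sqrt{D\lambda})$;
- every unplanted item has $\|Qb_i\|=O(\sqrt{D\lambda})$.

The weighted planted items then have least singular value at least $\vartheta D/4-O(\sqrt{D\lambda})\ge\vartheta D/8$. Hence $\mathrm{OPT}\ge(\vartheta D/8)^{2K}$, while any $K$ unplanted items have determinant at most $O(D\lambda)^K$. With probability $1-o(1)$, every retrieved $K$-set therefore has loss $\Omega(\vartheta^2D/\lambda)$. ∎
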